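# Nearly Duplicate Filtering without False Negatives: Code Length for General and Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter for nearly duplicate search stores a short code for each object. It must keep every object whose difference from the query lies in a given set $K\subset\mathbb R^m$, and it should discard most objects at distance at least $D$. We study how long the code must be, for data-independent encoders with shared randomness and unrestricted computation.

When $K$ is the unit ball of any norm and distance is measured in any seminorm, the smallest possible product of code length and $D$ equals, up to absolute constants, the absolutely summing norm of the identity map between the two spaces. When both are symmetric norms, we determine the code length for every $D$, up to a polylogarithmic factor in $m$ and a constant factor in $D$. The filter that attains this bound is nonlinear, and it can be almost quadratically shorter than every linear projection. For $S$-sparse differences and a fixed Euclidean gap of at least two, we show that $\Theta(S\log(m/S))$ bits are optimal once $S$ and $m/S$ exceed a constant.

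## Introduction

Hashing methods for nearest neighbor search return many objects that are far from the query. Lin et al. (2012) proposed to remove them inside the search, by a filter that looks only at random projections of the objects. They consider nearly duplicates, which differ from the query in at most $S$ of $m$ attributes, and they motivate this model by $\ell_p$ balls with $p\le1$. With $O(S\log m)$ projections, the Restricted Isometry Property (RIP) ensures that the filter loses no nearly duplicate of *any* query.

This guarantee raises two questions. Which kinds of difference admit a short filter without false negatives? Is random projection the best way to build one?

We measure a filter by the number of bits per object needed to discard each far object with probability one half. Our results are as follows.

1. **Sparse differences (Theorem 2).** For a fixed gap $c\ge2$, with $S$ and $m/S$ large enough, no filter improves the RIP count by more than a constant factor.
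2. **General norms (Theorem 5).** Let $\pi$ be the absolutely summing norm of the identity from the near norm to the far norm. A $b$-bit filter requires $D\ge\pi/(320b)$, and two bits suffice when $D\ge48\pi$. For Euclidean distance, unit $\ell_p$ balls therefore have filters with $b$ and $D$ independent of the dimension exactly when $p\le1$.
3. **Symmetric norms (Theorem 7).** For any two norms invariant under permutations and sign changes, an explicit quantity gives the whole tradeoff between $b$ and $D$. It is accurate to a polylogarithmic factor in $m$ for $b$, and to a constant factor for $D$.

The third result is the main one. All bounds concern code length, not running time. The lower bounds apply to encoders that are chosen independently of the data and defined on all of $\mathbb R^m$.

Section 2 discusses earlier work. Section 3 gives the filters and their analysis. Section 4 compares them on $\ell_p$ balls, and Section 5 concludes.

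## Related Work

Filtering by contractive features is a standard way to avoid false dismissals in databases (Faloutsos, Ranganathan, and Manolopoulos 1994). Its optimal rate has been studied for memoryless sources (Ahlswede, Yang, and Zhang 1997; Ingber, Courtade, and Weissman 2015). The closest worst-case work is that of Goswami et al. (2017), who bound the size of distance-sensitive Bloom filters (Kirsch and Mitzenmacher 2006) without false negatives in Hamming space. We know of no earlier characterization for general or symmetric norms.

Hashing without false negatives was developed by Pagh (2016), Pacuk et al. (2016) and Ahle (2017). These indexes aim at query time and check candidates against the stored vectors.

When errors of both kinds are allowed, Andoni, Krauthgamer, and Razenshteyn (2015) characterize the norms with constant-size sketches. Błasiok et al. (2017) determine the streaming complexity of symmetric norms up to polylogarithmic factors. Theorems 5 and 7 are one-sided counterparts of these results, with different answers. For example, Euclidean distance with a constant gap takes $O(1)$ bits with two-sided error, but nearly $m$ bits without false negatives.

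We borrow several ideas. Algorithm 1 combines random precisions (Andoni, Krauthgamer, and Onak 2011), Laplace noise (Dwork et al. 2006), and rounding by correlated sampling (Kindler et al. 2008) in the Poisson form of Li and El Gamal (2018). Lemma 4 uses the exponential weights of McSherry and Talwar (2007). Farmer and Johnson (2009) used differentiation to compare Lipschitz and linear summing norms. The new ingredient of our main lower bound is a walk that adds a far vector one coordinate at a time, and restores its own distribution by a small correction spread over many coordinates.

## Algorithm

We first define filters and analyze Gaussian projection. We then treat general norms, and finally symmetric norms.

### Filters without False Negatives

Fix a set $K=-K\subset\mathbb R^m$ containing $0$, a seminorm $|\cdot|_Y$ and a threshold $D>0$. A *$b$-bit filter* is a random pair consisting of an encoder $\mathbb R^m\to\{0,1\}^b$ and a test. The test sees a query $q$ and the code of an object $x$. We require:

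- For every outcome of the randomness, the test accepts whenever $q-x\in K$.
- For each fixed *far* pair, meaning $|q-x|_Y\ge D$, it accepts with probability at most $1/2$.

Let $B(K,D)$ be the least such $b$, or $\infty$ if there is none. We assume that far pairs exist, so $B\ge1$. Note that $B(\rho K,\rho D)=B(K,D)$.

Taking $t$ independent copies, and accepting only if all accept, lowers $1/2$ to $2^{-t}$. Hence $O(\log N)$ copies remove all far objects among $N$ with high probability. A guarantee that holds for all near pairs simultaneously with high probability, such as the RIP, also fits the definition: the test accepts everything when the guarantee fails.

We often use *list hashing*. The object has a label, the query has a list of labels, and the code is a random hash of the label with $\lceil\log_2(100n)\rceil$ bits. The test accepts if some listed label has this hash. A label outside a list of at most $n$ entries is accepted with probability at most $0.01$.

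The following baseline is standard. Write $w(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle$ for a standard Gaussian vector $g$.

**Theorem 1.** *If $K$ lies in the Euclidean unit ball, $Y=\ell_2$ and $c\ge2$, then $B(K,c)=O(1+w(K)^2/c^2)$.*

*Proof.* Let $G$ be a $k\times m$ matrix with independent $\mathcal N(0,1/k)$ entries, where $k=\lceil C(1+w(K)^2/c^2)\rceil$ and $C$ is a large constant. By the Chevet–Gordon inequality and Gaussian concentration (Vershynin 2018), with probability at least $0.98$,
$$\sup_{z\in K}|Gz|_2\le1+(w(K)+3)/\sqrt k\le0.55c.$$
Accept everything if this fails. A fixed far vector $z$ has $|Gz|_2\ge0.9c$ with probability at least $0.9$.

Label $x$ by the point nearest to $Gx$ in the grid of mesh $0.2c/\sqrt k$. The rounding error is at most $0.1c$. List the $2^{O(k)}$ grid points within $0.65c$ of $Gq$, and use list hashing. □

The $(R,S)$-nearly duplicates of Lin et al. (2012) correspond to $K_{R,S}=\{z:|z|_2\le R,\ |z|_0\le S\}$.

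**Theorem 2.** *Let $Y=\ell_2$ and fix $c\ge2$. If $S$ and $m/S$ exceed a constant depending on $c$, then $B(K_{R,S},cR)=\Theta_c(S\log(m/S))$.*

*Proof.* The upper bound follows from Theorem 1 and the standard estimate $w(K_{1,S})^2=O(S\log(em/S))$.

For the lower bound, scale so that $R=\sqrt S$. Every integer vector of squared length at most $S$ then lies in $K_{R,S}$. Put
$$g=\lceil4c^2\rceil,\qquad j=\lfloor S/(2g)\rfloor,\qquad u=\lfloor S/(16g^2)\rfloor+1.$$
Let $x$ be uniform in $\{1,\dots,M\}^m$, where $(1+g/M)^m\le2$. Let $v$ be the indicator of a uniform $j$-subset of the coordinates. The query $x+gv$ is far, because $g^2j\ge c^2S$.

Fix the randomness of a $b$-bit filter. For a code $\alpha$ used in the box and an integer point $y$, let $f_\alpha(y)$ be the squared distance from $y$ to the box points with code $\alpha$. If $f_\alpha(y)\le S$, let $T_\alpha(y)$ be the support of one shortest displacement. Otherwise let it be empty. In both cases $|T_\alpha(y)|\le S$.

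For fixed $\alpha$ and $y$, the support of $v$ meets $T_\alpha(y)$ in at least $u$ places with probability at most $\binom ju(S/m)^u\le(22gS/m)^u$. Given $v$ and $0\le t<g$, the point $x+tv$ takes each value in $\{1,\dots,M+g\}^m$ with probability at most $M^{-m}$. So the probability of such an overlap with some $T_\alpha(x+tv)$ is at most
$$2^{b+1}g\,(22gS/m)^u.\tag{1}$$

Suppose there is no such overlap, and let $\alpha$ be the code of $x$. While $f_\alpha(x+tv)\le S$, increasing $t$ by one adds at most $j+2\sqrt{S(u-1)}\le S/g$ to it. Thus $f_\alpha(x+gv)\le S$, and the test must accept. Hence (1) is at least $1/2$, which gives $b\ge u\log_2(m/(88g^2S))$. □

### Random Hyperplanes for General Norms

Now let $K$ be the unit ball of a norm $|\cdot|_K$, with polar $K^\circ$. The *absolutely summing norm* $\pi$ is the least constant such that every finite family of vectors satisfies
$$\sum_i|z_i|_Y\le\pi\max_{a\in K^\circ}\sum_i|\langle a,z_i\rangle|.$$

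**Theorem 3.** *(Pietsch; Grothendieck; see Diestel, Jarchow, and Tonge 1995) There is a probability measure $\mu$ on $K^\circ$ with $|z|_Y\le\pi\int|\langle a,z\rangle|\,d\mu(a)$ for all $z$. If $K$ is the unit $\ell_1$ ball and $|z|_Y=|Az|_2$, where the columns of $A$ have length at most one, then $\pi\le1.8$.*

Our remaining lower bounds start by turning a filter into a density.

**Lemma 4.** *Suppose there is a $b$-bit filter for $\rho K$. Let $\nu$ be a finitely supported distribution on far vectors, and let $\beta>0$. There is a finite nonempty set $P$ such that the function $f(y)=\min_{x\in P}|y-x|_K$ and the density $\varphi\propto e^{-\beta f}$ satisfy:*

*(i) $\Pr_{z\sim\nu}(f(x+z)\le\rho)\le1/8$ for every $x\in P$;*

*(ii) $\mathbb E_\varphi f\le10b/\beta$.*

*Proof.* Choose a cube $Q$ so large that $\int e^{-\beta\,\mathrm{dist}_K(y,Q)/2}dy\le2\,\mathrm{vol}(Q)$. Divide it into equal cells of $K$-diameter at most $(\ln2)/\beta$.

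Use four copies of the filter. Fix their randomness so that a pair $(x,x+z)$, with $x$ a uniform cell center and $z\sim\nu$, is accepted with probability at most $1/16$. At least half of the centers then have acceptance probability at most $1/8$. Let $P$ be the largest group of these centers that share a code. If $x\in P$ and $f(x+z)\le\rho$, the test must accept the query $x+z$ with that code. This proves (i).

The cells of $P$ give $\int e^{-\beta f}\ge2^{-4b-2}\mathrm{vol}(Q)$, so $\mathbb E_\varphi e^{\beta f/2}\le2^{4b+3}$. Jensen's inequality gives (ii). □

**Theorem 5.** *For every norm ball $K$ and seminorm $Y$, we have $B(K,D)\ge\pi/(320D)$. If $D\ge48\pi$, then $B(K,D)\le2$.*

*Proof.* Given vectors $z_i$ with $|z_i|_Y>0$, let $\nu$ put mass proportional to $|z_i|_Y$ on $Dz_i/|z_i|_Y$. Apply Lemma 4 with $\rho=1$ and $\beta=320b$. Draw $y\sim\varphi$ and $z\sim\nu$ independently.

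By (ii), $\Pr(f(y)>1/4)\le1/8$. When $f(y)\le1/4$, apply (i) to a point of $P$ nearest to $y$. This gives $\Pr(f(y+z)>1/4)\ge49/64$. So the total variation distance between $\varphi$ and its translate by $z$ exceeds $1/2$ on average.

That distance is at most
$$\tfrac12\int|\langle\nabla\varphi,z\rangle|=\tfrac\beta2\,\mathbb E_\varphi|\langle\nabla f,z\rangle|.$$
Since $\nabla f\in K^\circ$ almost everywhere, some $a\in K^\circ$ has $\mathbb E_\nu|\langle a,z\rangle|\ge1/\beta$. By the choice of $\nu$, this shows $\pi\le\beta D$.

For the converse, draw hyperplanes $\{y:\langle a,y\rangle=t\}$ from a Poisson process of intensity $\lambda\,d\mu(a)\,dt$, with $\lambda=1/16$. Give each one two random bits. The code of $x$ is the XOR of the bits of the hyperplanes separating $x$ from the origin, with ties assigned to a fixed side. Accept if some hyperplane meets $q+K$, or if $q$ and $x$ have the same code. There are no false negatives.

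Some hyperplane meets $q+K$ with probability at most $1/8$. The number of hyperplanes separating a far pair is Poisson with mean at least $\lambda D/\pi\ge3$. So a far pair is accepted with probability at most $1/8+e^{-3}+1/4<1/2$. □

**Corollary 6.** *Let $K$ be the $\ell_p$ ball of radius $R$.*

*(i) Suppose $p\le1$ and $|z|_Y=|Az|_2$, where $A$ is any matrix with columns of length at most one. Then $B(K,87R)\le2$.*

*(ii) If $p>1$ and $Y=\ell_2$, then $B(K,D)\ge Rm^{1-1/p}/(320D)$.*

*Proof.* In (i), $K$ lies in the $\ell_1$ ball of radius $R$, so Theorems 3 and 5 apply. In (ii), the standard basis shows that $\pi\ge Rm^{1-1/p}$. □

Part (i) applies to landmark representations, in which an object is $Ax$ and the filter is given the coefficients $x$. It needs no incoherence of the landmarks and no bound on their number.

### Random Precision for Symmetric Norms

Assume now that $m\ge2$ and that the norm ball $K$ is invariant under permutations and sign changes. Shrinking coordinates then keeps a vector in $K$. Put
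$$\Lambda=1+\log_2m,\qquad h(i)=\max_{z\in K}(z_1+\dots+z_i).$$
By averaging, $K$ contains the vector with $i$ entries equal to $h(i)/i$ and the rest zero. Therefore $h$ is nondecreasing, $h(i)/i$ is nonincreasing, and
$$\text{the $i$-th largest absolute entry of any $a\in K^\circ$ is at most }1/h(i).\tag{2}$$

Given $s\ge1$, draw independent uniform indices $I_1,\dots,I_m\in[m]$. Give coordinate $k$ the precision $h(I_k)/s$. Call $z_k$ *visible* if $|z_k|\ge h(I_k)/s$, and let $z^{(s)}$ be $z$ with its other entries set to zero. Define
$$v_s(\tau)=\frac{\#\{i:h(i)\le s|\tau|\}}m,\qquad E_s(\tau)=\frac1m\sum_{i=1}^m\min\Big\{1,\frac{s^2\tau^2}{h(i)^2}\Big\}.$$
Thus $z_k$ is visible with probability $v_s(z_k)$. We call $z$ *$s$-detectable* if
$$\Pr(z^{(s)}\notin K)\ge\tfrac12\qquad\text{or}\qquad\sum_kE_s(z_k)\ge1000\Lambda s.\tag{3}$$
In the first case the visible entries already rule out a nearly duplicate. In the second, many entries are noticed collectively.

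Let $s(z)$ be the least $s\in\{1,2,4,\dots\}$ for which $z$ is $s$-detectable, or $\infty$ if there is none. Let $s^*(D)=\sup\{s(z):|z|_Y\ge D\}$.

**Theorem 7.** *There is an absolute constant $C$ such that, for all symmetric norms $|\cdot|_K$ and $|\cdot|_Y$ on $\mathbb R^m$ with $m\ge2$, and all $D>0$,*
$$\frac{s^*(16D)}{C\Lambda^7}\ \le\ B(K,D)\ \le\ C\Lambda^2s^*(D/2).$$

Algorithm 1 gives the upper bound. It depends on $K$ and $s$, but not on $Y$.

**Algorithm 1** Filtering with Random Precision, for the near set $K/2$

1. **Shared randomness.** Put $M=4\ln(20m)$, $\epsilon=20M\Lambda s$ and $w_k=Ms/h(I_k)$. If $\max_{z\in K}\sum_kw_k|z_k|>\epsilon$, accept everything.
2. Let $p(y)=\prod_k\frac{w_k}2e^{-w_k|y_k|}$, and let $W=\{y:|y_k|\le h(I_k)/(4s)\text{ for all }k\}$.
3. Draw a Poisson process of pairs $(y,t)$ of unit intensity on $\mathbb R^m\times\mathbb R_+$. The *score* of $(y,t)$ at $x$ is $t/p(y-x)$.
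4. **Encoding.** Label $x$ by the pair with the least score at $x$, and store a hash of the label. If there is no unique such pair, if its score exceeds $5$, or if $y-x\notin W$, store instead a symbol that is always accepted.
5. **Query.** List the pairs with score at most $5e^\epsilon$ at $q$ and with $y-q\in K/2+W$. Apply list hashing with $n=500e^\epsilon$.

In both halves of the proof we use
$$\psi(t)=\min\{t^2,|t|\},\qquad\Psi(t)=|t|+e^{-|t|}-1.$$
The function $\Psi$ is convex, and $\psi/e\le\Psi\le\psi$.

*Proof of the upper bound.* Suppose $x-q\in K/2$ and the test does not accept automatically. Scores at $x$ and $q$ differ by a factor of at most $e^\epsilon$, and $y-q\in K/2+W$. So the label of $x$ is listed, and there are no false negatives.

Now fix a pair whose difference $z=x-q$ is $s$-detectable. Let $N_\ell$ count the $k$ with $2^\ell\le I_k<2^{\ell+1}$. Then $\mathbb EN_\ell\le2^\ell$ and $h(N_\ell)\le(1+N_\ell/2^\ell)h(2^\ell)$, where $h(0)=0$. Summing over $\ell$, the maximum in step 1 has expectation at most $2M\Lambda s$. So step 1 accepts with probability at most $0.1$.

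By the mapping theorem for Poisson processes, the least score at $x$ is exponential with mean one, and $\xi=y-x$ has density $p$. The special symbol therefore has probability at most $e^{-5}+0.05$. The list has expected size at most $5e^\epsilon$, so an oversized list or a hash collision has probability at most $0.02$. It remains to bound the probability that the label of $x$ is itself listed.

*First case of (3).* If the label is listed and $\xi\in W$, then $z\in K/2+2W$. So some $u\in K/2$ has $|u_k|\ge|z_k|/2$ at every visible $k$. This gives $z^{(s)}\in K$, which has probability at most $1/2$.

*Second case of (3).* The logarithm of the ratio of the label's scores at $q$ and at $x$ is
$$X=\sum_kw_k(|\xi_k+z_k|-|\xi_k|).$$
For a standard Laplace variable $\eta$ and $t\ge0$, we have $|\eta+t|-|\eta|=t-2\min\{t,\max(-\eta,0)\}$. This has mean $\Psi(t)$ and variance at most $4\psi(t)\le11\Psi(t)$. Given the weights, $X$ therefore has mean $H=\sum_k\Psi(w_kz_k)$ and variance at most $11H$. By convexity,
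$$H\ge\frac Me\sum_k\min\Big\{1,\frac{s^2z_k^2}{h(I_k)^2}\Big\}.$$
The last sum has independent terms in $[0,1]$ and mean at least $1000\Lambda s$. Two applications of Chebyshev's inequality give $X\ge91M\Lambda s>\epsilon+\ln500$ with probability at least $0.98$. The score at $x$ is at least $0.01$ with probability at least $0.99$. When both events hold, the label is not listed.

In either case the test accepts with probability less than $0.7$. Use two copies for each power of two $s\le s^*(D)$. This gives $B(K/2,D)=O(\Lambda^2s^*(D))$, and rescaling completes the proof. □

### Optimality for Symmetric Norms

We need the superposition principle from optimal transport.

**Theorem 8.** *(Ambrosio, Gigli, and Savaré 2008, Theorem 8.2.1) Let $(\varphi_t)_{0\le t\le1}$ be a weakly continuous family of probability densities. Suppose that $\partial_t\varphi_t+\mathrm{div}(\varphi_tv_t)=0$ in distributions, for a bounded Borel field $v$. Then there is a random absolutely continuous curve $\gamma$ with $\gamma_t\sim\varphi_t$ for every $t$, and $\dot\gamma_t=v_t(\gamma_t)$ for almost every $t$.*

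Let $f$ and $\varphi$ be as in Lemma 4, and let $\sigma\ge\beta$. Call a segment *calm* if the total variation of $f$ along it is at most $1/\sigma$. On a calm segment, $\varphi$ varies by a factor of at most $e$.

**Lemma 9.** *Fix $\tau>0$ and a set $G$ of $g$ coordinates. Independently draw $y\sim\varphi$, a uniform $i\in G$ and a uniform sign. Put $y'=y\pm\tau e_i$ if this segment is calm. Otherwise reject the move and put $y'=y$. Then:*

*(i) The rejection probability is at most $\frac{2e}g\sum_{i\in G}\mathbb E_\varphi\big(\sigma\tau|\partial_if|-\frac12\big)_+$.*

*(ii) There is a random vector $u$ supported on $G$ such that $y'+\kappa u\sim\varphi$, where $\kappa=4\beta\tau/(g\sigma)$. It satisfies $|u_i|\le1$ and $\mathbb Eu_i^2\le3\,\mathbb E_\varphi\psi(\sigma\tau\partial_if)$.*

*Proof.* Write $y_t=y\pm t\tau e_i$. On a rejected segment, let $t^*$ be the first time at which the variation reaches $1/\sigma$. For $t\le t^*$ we have $\varphi(y)\le e\varphi(y_t)$. Also, the integral of $(\sigma\tau|\partial_if(y_t)|-\frac12)_+$ over $[0,t^*]$ is at least $1/2$. Hence
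$$\varphi(y)\mathbf 1[\text{rejected}]\le2e\int_0^1\varphi(y_t)\big(\sigma\tau|\partial_if(y_t)|-\tfrac12\big)_+dt.$$
Integrating over $y$ proves (i).

Let $\varphi'$ be the density of $y'$. Its value at $y$ is an average over the $2g$ segments at $y$. A calm segment contributes the value of $\varphi$ at its other end, and any other segment contributes $\varphi(y)$. Thus $\varphi'\ge\varphi/e$.

For $i\in G$, let $\chi_i(y)$ indicate that $[y,y+\tau e_i]$ is calm. Define
$$n_i(y)=\chi_i(y)\frac{\varphi(y)-\varphi(y+\tau e_i)}{2g},\qquad J_i(y)=\tau\int_0^1n_i(y-t\tau e_i)\,dt,$$
and put $J_i=0$ outside $G$. For a smooth compactly supported $F$,
$$\int F(\varphi'-\varphi)=\sum_{i\in G}\int\big(F(y+\tau e_i)-F(y)\big)n_i(y)\,dy=\int\langle\nabla F,J\rangle.$$
So $\varphi_t=(1-t)\varphi+t\varphi'$ satisfies the equation of Theorem 8 with $v_t=J/\varphi_t$.

Put $V_i(y)=\chi_i(y)\,\sigma\,(f(y+\tau e_i)-f(y))$, so that $|V_i|\le1$. Comparing values of $\varphi$ on calm segments gives
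$$|J_i(y)|\le\frac\kappa e\,\varphi(y)\int_0^1|V_i(y-t\tau e_i)|\,dt.$$
Since $\varphi_t\ge\varphi/e$, each coordinate of $v_t$ is at most $\kappa$ in absolute value. By Jensen's inequality,
$$V_i(y)^2\le e\chi_i(y)\int_0^1\Psi\big(\sigma\tau\partial_if(y+t\tau e_i)\big)\,dt.$$
Using Cauchy–Schwarz and comparing values of $\varphi$ once more,
$$\int\frac{J_i^2}{\varphi_t}\le\frac{\kappa^2}e\int_0^1\!\!\int\varphi(y+r\tau e_i)V_i(y)^2\,dy\,dr\le e\kappa^2\,\mathbb E_\varphi\Psi(\sigma\tau\partial_if).$$
Draw $\gamma$ conditioned on $\gamma_1=y'$, and put $u=(\gamma_0-\gamma_1)/\kappa$. Integrating the two velocity bounds over $t$ proves (ii). □

*Proof of the lower bound in Theorem 7.* Let $z$ have $|z|_Y\ge D$, and suppose it is not $s$-detectable. Suppose there is a $b$-bit filter for $4K$ with threshold $D/4$. We derive a contradiction if $s\ge C_1b\Lambda^7$, for a large absolute constant $C_1$. This suffices, because $B(4K,D/4)=B(K,D/16)\ge1$ and such a $z$ exists for every power of two $s<s^*(D)$.

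**The far vectors.** The entries of $z$ with $v_s(z_k)=1$ form a vector in $K$, since $z^{(s)}\in K$ with positive probability. This vector has $Y$-norm below $D/16$, since $4K$ contains no far vector. Delete these entries.

Let $\tau_1\ge\dots\ge\tau_n>0$ be the $\lfloor m/2\rfloor$ largest remaining magnitudes, omitting zeros. A vector with these magnitudes has $Y$-norm at least $(15D/16)/3>D/4$, so it is far. Moreover, $s\tau_k<h(m)$ for all $k$.

Use a uniform random permutation to choose disjoint sets $G_1,\dots,G_n$ of coordinates, of sizes $g_k=\lceil m/(2\Lambda k)\rceil$. These sizes sum to at most $m$. Choose $i_k\in G_k$ uniformly, and let
$$\tilde z=\sum_k\pm\tau_ke_{i_k}$$
with independent signs. Apply Lemma 4 to the law of $\tilde z$, with $\rho=4$ and $\beta=80b$. Put $L=\lceil192\Lambda^2\rceil$ and $\sigma=s/(2L)$. Our assumption on $s$ gives $\sigma\ge\beta$.

**The walk.** Draw $y_0\sim\varphi$ independently of $\tilde z$ and of the sets $G_k$. At step $k$, attempt the $k$-th term of $\tilde z$ as in Lemma 9, and then apply the correction in part (ii) of that lemma. Given the sets $G_k$, every $y_k$ has density $\varphi$. We obtain
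$$y_n=y_0+\tilde z-z_{\rm rej}+d,\tag{4}$$
where $z_{\rm rej}$ is the sum of the rejected terms and $d$ is the sum of the corrections.

We bound both with one estimate. Suppose $0<\theta<h(m)$, and let $r=\#\{i:h(i)\le\theta\}$. Then $\theta<h(r+1)\le(r+1)h(i)/i$ for $i\le r$, so
$$\sum_{i\le r}\theta/h(i)\le2\Lambda r.\tag{5}$$

**The corrections.** Let $Q_k=\frac1m\sum_i\psi(\sigma\tau_k/h(i))$, which is nonincreasing in $k$. By (5), $Q_k\le2\Lambda E_s(\tau_k)$. Since (3) fails, $\sum_kQ_k\le2000\Lambda^2s$.

For $|u|\le1$ we have $|tu|\le\psi(t)+u^2$. Hence every $a\in K^\circ$ satisfies
$$|\langle a,d\rangle|\le\frac{4\beta}{\sigma^2}\sum_k\frac1{g_k}\sum_{i\in G_k}\big(\psi(\sigma\tau_ka_i)+u_i^2\big).\tag{6}$$
Consider the indices $2^\ell\le k<2^{\ell+1}$. They have $1/g_k\le4\Lambda2^\ell/m$ and $\tau_k\le\tau_{2^\ell}$, and their sets $G_k$ are disjoint. By (2), their $\psi$ terms in the double sum total at most $4\Lambda2^\ell Q_{2^\ell}$. Summing over $\ell$ gives at most $8\Lambda\sum_kQ_k$, uniformly in $a$.

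The $u_i^2$ terms do not involve $a$. Each $G_k$ is a uniform subset of its size, so by Lemma 9 and (2) their expected total is at most $3\sum_kQ_k$. Taking the supremum over $a$ in (6),
$$\mathbb E|d|_K\le\frac{44\Lambda\beta}{\sigma^2}\sum_kQ_k=O(b\Lambda^7/s)\le\frac18.$$

**The rejected terms.** Let $r=\#\{i:h(i)\le2\sigma\tau_k\}$. By Lemma 9, (2) and (5), step $k$ is rejected with probability at most $6\Lambda r/m$. If $r\ge1$, then
$$h(\min\{Lr,m\})\le Lh(r)\le s\tau_k<h(m),$$
so $v_s(\tau_k)\ge Lr/m$. In all cases,
$$\Pr(\text{step $k$ is rejected})\le6\Lambda v_s(\tau_k)/L.\tag{7}$$

The rejections may be dependent, so we compare them with the visible entries by rank. Split $1,\dots,n$ into consecutive blocks, closing a block as soon as its sum of $v_s(\tau_k)$ reaches $3$. Every block has sum below $4$, and only the last can be unclosed. Let $t_1,\dots,t_T$ be the smallest magnitudes in the closed blocks.

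Entries are visible independently. So for $r\le T$, the first $r$ blocks contain fewer than $r$ visible entries with probability at most $e^{r-1}e^{-3r(1-1/e)}$. These probabilities sum to less than $1/2$, while $\Pr(z^{(s)}\in K)>1/2$. Some outcome therefore has $z^{(s)}\in K$ and an $r$-th largest visible magnitude of at least $t_r$ for every $r\le T$. It follows that
$$(t_1,\dots,t_T,0,\dots,0)\in K.$$

Let $N_r$ count the rejections in block $r$. By (7), $\mathbb E\sum_rN_r/r\le24\Lambda^2/L\le1/8$. So with probability at least $7/8$, this sum is below one. Then the first $r$ blocks contain fewer than $r$ rejections, for every $r$. There are thus at most $T$ rejected terms, and the $r$-th largest has magnitude at most $t_r$. They occupy distinct coordinates, so $z_{\rm rej}\in K$.

**The contradiction.** Each of $f(y_0)$, $f(y_n)$, $|d|_K$ and $|z_{\rm rej}|_K$ is at most one with probability at least $7/8$. Let $x\in P$ be a nearest point to $y_0$, chosen by a fixed rule. By (4), $f(x+\tilde z)\le4$ with probability at least $1/2$. But $x$ is independent of $\tilde z$, so Lemma 4 bounds this probability by $1/8$. □

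## Comparison

We now evaluate the bounds. The notation $\tilde\Theta$ hides factors polynomial in $\log m$, which may depend on $p$.

### Results for $\ell_p$ Balls

**Corollary 10.** *Fix $1<p<\infty$. Let $K$ be the unit $\ell_p$ ball and $Y=\ell_2$. Let $D$ be $c\ge2$ times the Euclidean radius of $K$. Then*
$$B(K,D)=\begin{cases}\tilde\Theta\big(1+m^{2-2/p}/c^2\big),&p\le2,\\[2pt]\tilde\Theta\big(1+\sqrt m/c+m/c^p\big),&p\ge2.\end{cases}$$

*Proof.* Let $p'=p/(p-1)$, so that $h(i)=i^{1/p'}$. Here $D=c$ for $p\le2$, and $D=cm^{1/2-1/p}$ for $p\ge2$.

*Lower bounds.* Put $D'=16D$, and let all entries of $z$ equal $\tau=D'/\sqrt m$. Then $\mathbb E|z^{(s)}|_p^p\le(s\tau^p)^{p'}$, so the first condition of (3) fails for $s<\tau^{-p}/2$.

For $p\le2$, the sum in (3) is at most $\Lambda s^2D'^2m^{-2/p'}$. Also $m^{2/p'}/D'^2\le\tau^{-p}$. So $z$ is not $s$-detectable for $s<m^{2/p'}/(2D'^2)$.

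For $p\ge2$, the sum in (3) is at most $\Lambda(s\tau)^{p'}$, which is at most $\Lambda s$ when $s\le\tau^{-p}$. So $z$ is not $s$-detectable for $s<m/(2(16c)^p)$. In addition, $D'e_1$ is visible with probability at most $(sD')^{p'}/m$, and its sum in (3) is at most one. It is not $s$-detectable for $s<\sqrt m/(32c)$. Theorem 7 now gives all the lower bounds.

*Upper bounds.* For $p\le2$, use Theorem 1 with $w(K)=O(m^{1/p'})$. For $p\ge2$ and $c\le6\sqrt\Lambda$, the $O(m)$ bound from Theorem 1 suffices.

Otherwise, put $D_1=D/(6\sqrt\Lambda)$ and $c_1=c/(6\sqrt\Lambda)>1$, and let $|z|_2\ge D/2$. Splitting its entries into dyadic ranges shows that, for some $j$, it has $j$ entries of magnitude at least $\tau=D_1/\sqrt j$. Note that $j\tau^p\ge c_1^p>1$. Suppose
$$s\ge9(m/j)^{1/p'}\max\{\tau^{-1},\tau^{-p}\}.\tag{8}$$
Then either all $j$ entries are always visible, or the expected number visible is at least $8\max\{1,\tau^{-p}\}$. The first condition of (3) holds in both cases, in the second by Chebyshev's inequality. For every $j\le m$, the right side of (8) is at most $9\max\{\sqrt m/c_1,\ m/c_1^p\}$. Apply Theorem 7. □

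**Table 1:** Optimal code length for $Y=\ell_2$, when $D$ is $c$ times the Euclidean radius of $K$.

| Nearly duplicates | Conditions | Bits per object |
|---|---|---|
| $S$-sparse, bounded length | fixed $c\ge2$; large $S$ and $m/S$ | $\Theta(S\log(m/S))$ |
| $\ell_p$ ball, $p\le1$ | $c\ge87$ | at most $2$ |
| $\ell_p$ ball, fixed $1<p\le2$ | $c\ge2$ | $\tilde\Theta(1+m^{2-2/p}/c^2)$ |
| $\ell_p$ ball, fixed $2\le p<\infty$ | $c\ge2$ | $\tilde\Theta(1+\sqrt m/c+m/c^p)$ |

### Comparison with Linear Projection

**Corollary 11.** *Let $K$ be the Euclidean unit ball, $Y=\ell_\infty$ and $2\le D\le\sqrt m$. Then $B(K,D)$ is $\Omega(\sqrt m/D)$ and $O(\Lambda^2\sqrt m/D)$. A filter that stores $k$ random linear measurements needs $k\ge m/(2D^2)$, even with exact real values and an arbitrary test.*

*Proof.* The standard basis gives $\pi\ge\sqrt m$, so Theorem 5 gives the lower bound. An entry of magnitude at least $3D/4$ is always visible when $s\ge2\sqrt m/D$. Hence, for the body $(3/2)K$, every vector with $|z|_\infty\ge D$ is $s$-detectable at $s=O(\sqrt m/D)$. More directly, run Algorithm 1 for the body $2K$ with $s=\lceil8\sqrt m/D\rceil$. Then $W\subseteq[-D/16,D/16]^m$, so every vector in $K+2W$ has $\ell_\infty$ norm at most $1+D/8<D$. Unless the special symbol is stored, the label of a far object is therefore never listed. The remaining errors have probability below $0.2$, as in the proof of Theorem 7.

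For a linear filter, let $\Pi$ be the orthogonal projection onto the span of the measurements. The test must accept whenever $|\Pi(q-x)|_2\le1$, because a nearly duplicate of $q$ then has the same measurements as $x$. Since $\sum_i|\Pi e_i|_2^2\le k$, the difference $De_i$ with $i$ uniform is rejected with probability at most $D^2k/m$. □

## Conclusions

We have described the cost of filtering without false negatives. For general norms, the absolutely summing norm decides when a constant number of bits is enough. For symmetric norms, random precisions with correlated rounding are optimal up to a polylogarithmic factor in length and a constant factor in the threshold. Gaussian projection is optimal for sparse differences at a fixed gap, but linear projection is not optimal in general.

Three questions remain open here. For general norms we determine only the best product of length and threshold, not the whole tradeoff. The logarithmic factors in Theorem 7 have not been optimized. Finally, we have no efficient implementation of Algorithm 1.

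## References

Ahle, T. D. 2017. Optimal Las Vegas locality sensitive data structures. In *FOCS*.

Ahlswede, R.; Yang, E.-H.; and Zhang, Z. 1997. Identification via compressed data. *IEEE Transactions on Information Theory* 43(1).

Ambrosio, L.; Gigli, N.; and Savaré, G. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition.

Andoni, A.; Krauthgamer, R.; and Onak, K. 2011. Streaming algorithms via precision sampling. In *FOCS*.

Andoni, A.; Krauthgamer, R.; and Razenshteyn, I. 2015. Sketching and embedding are equivalent for norms. In *STOC*.

Błasiok, J.; Braverman, V.; Chestnut, S. R.; Krauthgamer, R.; and Yang, L. F. 2017. Streaming symmetric norms via measure concentration. In *STOC*.

Diestel, J.; Jarchow, H.; and Tonge, A. 1995. *Absolutely Summing Operators*. Cambridge University Press.

Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

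Faloutsos, C.; Ranganathan, M.; and Manolopoulos, Y. 1994. Fast subsequence matching in time-series databases. In *SIGMOD*.

Farmer, J. D., and Johnson, W. B. 2009. Lipschitz $p$-summing operators. *Proceedings of the AMS* 137(9).

Goswami, M.; Pagh, R.; Silvestri, F.; and Sivertsen, J. 2017. Distance sensitive Bloom filters without false negatives. In *SODA*.

Ingber, A.; Courtade, T.; and Weissman, T. 2015. Compression for quadratic similarity queries. *IEEE Transactions on Information Theory* 61(5).

Kindler, G.; O'Donnell, R.; Rao, A.; and Wigderson, A. 2008. Spherical cubes and rounding in high dimensions. In *FOCS*.

Kirsch, A., and Mitzenmacher, M. 2006. Distance-sensitive Bloom filters. In *ALENEX*.

Li, C. T., and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64(11).

Lin, Y.; Jin, R.; Cai, D.; and He, X. 2012. Random projection with filtering for nearly duplicate search. In *AAAI*.

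McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. In *FOCS*.

Pacuk, A.; Sankowski, P.; Węgrzycki, K.; and Wygocki, P. 2016. Locality-sensitive hashing without false negatives for $\ell_p$. In *COCOON*.

Pagh, R. 2016. Locality-sensitive hashing without false negatives. In *SODA*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
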